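# Complexity of Event-Driven Decentralized Control: The Price of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study near-optimal planning in finite-horizon Dec-MDPs with event-driven interactions, where there is no shared random state and each agent's total reward lies in $[0,1]$. Suppose there are $k$ dependencies, checked at most $q\ge k$ times in all, and let $\Phi=\sum_{j\le k}\binom qj$. For any number of agents, we find a policy within additive error $\varepsilon$ of optimal in time $f(\Phi/\varepsilon)\,n^{\tilde O(\Phi/\varepsilon)}$, where $n$ is the input size. Under the Exponential Time Hypothesis, and for $\varepsilon\le 1/200$, this exponent is optimal up to polylogarithmic factors, whether it is $k$, $q$ or $1/\varepsilon$ that grows. We also prove a corresponding unconditional lower bound on the size of approximate coverage sets.

## 1 Introduction

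Cooperating agents often work apart and affect one another only through a few events: one finishes a task that another needs, or takes a resource that another wants. General decentralized planning is NEXP-complete [2], and approximation does not remove the difficulty [3]. Becker et al. [4] introduced the *event-driven* Dec-MDP to exploit such sparse interaction, and solved it with the Coverage Set algorithm.

Allen and Zilberstein [1] showed that this model is still NEXP-complete, and argued that logarithmically many dependencies bring it down to NP. They close with two suggestions: that problems with few dependencies may be solved effectively, and that the others call for approximation. We determine how far these suggestions can be taken.

The answer depends on how often the agents *check* whether an event has happened. With $k$ dependencies and $q\ge k$ checks, put

$$\Phi=\Phi(q,k)=\sum_{j=0}^{k}\binom qj,\qquad W=\Phi/\varepsilon .$$

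Assume a finite horizon, no shared random state, and total rewards in $[0,1]$ for each agent. We give an additive approximation scheme whose exponent is $W$ times a polylogarithmic factor. Under the Exponential Time Hypothesis (ETH), and for $\varepsilon\le1/200$, we show that only a polylogarithmic factor can be saved, even with two agents. Three cases are of particular interest.

| Interaction | Optimal exponent of $n$, up to polylogarithmic factors |
|---|---|
| One dependency, checked once | $1/\varepsilon$ |
| A fixed number $k$ of dependencies, $q$ checks | $q^k/\varepsilon$ |
| $k$ dependencies, each checked at most once | $2^k/\varepsilon$ |

If checks are unrestricted, one dependency makes approximation NP-hard. Finally, with no complexity assumption, an approximate coverage set may need $T^{\Omega(W)}$ policies when the horizon $T$ is large.

The closest earlier algorithms bound the cost of planning by the dimension of the interaction [5], or by the number of distinct influences between agents [6]. Both quantities can grow with the horizon even when there is one dependency. We know of no earlier polynomial-time approximation scheme for this model with an arbitrary horizon.

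Several of our tools are borrowed. We use sparse sampling of strategies [7], best responses to a guessed sample [8], the sequence form [9], and the clause–variable game [10]. Rounding to quantiles is a familiar way to compare independent random numbers with little communication (see [11]).

## 2 Basic definitions

We use the model of [1, §5.2], with any number of agents and without the shared state component $S_0$. A clock can be kept in the local states.

**Definition 1** (Event-Driven Dec-MDP). Each agent $\alpha_1,\dots,\alpha_m$ has a local state-set $S_i$ with an initial state, an action-set $A_i$, a transition function $P_i$, and a reward function $R_i(s,a)$. The agents act at steps $0,\dots,T-1$.

- A *dependency* $d=\langle E_d,D_d\rangle$ has an *enabling* agent and a different *dependent* agent. The *event* $E_d$ is a set of transitions $(s,a,s')$ of the former. The set $D_d$ consists of state-action pairs of the latter. No pair belongs to two dependencies.
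- The indicator $b$ of $d$ is 1 at step $t$ if a transition in $E_d$ occurred at a step before $t$, and is 0 otherwise.
- An agent that uses a pair $(s,a)\in D_d$ observes $b$ and moves according to $P_i(\cdot\mid s,a,b)$. Other pairs move it according to $P_i(\cdot\mid s,a)$. The agents' random choices are independent.

A *policy* maps an agent's own history of states, actions and observed indicators to an action. The value $V$ of a joint policy is the expected sum of all rewards, and $V^*$ is the optimal value. A joint policy is *$\varepsilon$-optimal* if its value is at least $V^*-\varepsilon$. The input has explicit rational tables, gives $T$ in unary, and has length $n$.

**Definition 2** (Checks). An agent *checks* $d$ when it uses a pair in $D_d$ without having already seen indicator 1 for $d$. A *local run* is any history that the agent can produce when its checks are answered arbitrarily, and an indicator once seen to be 1 stays 1. Let $q_i$ be the largest number of checks on a local run of $\alpha_i$.

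**Definition 3** ($(k,q)$-Instance). For $1\le k\le q$, a *$(k,q)$-instance* has at most $k$ dependencies and satisfies $\sum_i q_i\le q$. In addition, each agent's total reward lies in $[0,1]$ on every local run. The instance is *one-way* if $m=2$ and $\alpha_1$ enables every dependency.

The number $\Phi(q,k)$ counts the binary strings of length $q$ with at most $k$ ones. Thus $k\le\log_2\Phi$ and $q<\Phi$. If no dependency is checked twice, we may take $q=k$, so that $\Phi=2^k$.

## 3 Known hardness of constraint satisfaction

Our lower bounds on time start from two known results. A *2-CSP* $\Gamma$ has variables over the alphabet $\Sigma=\{1,\dots,N\}$ and a list of constraints. Each constraint $e$ has two variables $v(e,0),v(e,1)$ and a set of allowed pairs. We may assume that this set is nonempty and that every variable is used. Write $\mathrm{val}(x)$ for the fraction of constraints satisfied by an assignment $x$.

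The *gap problem* is to distinguish satisfiable instances from those in which $\mathrm{val}(x)\le1/2$ for all $x$. It is NP-hard, by the PCP theorem and parallel repetition [12, 13]. ETH asserts that 3-SAT requires time exponential in the number of variables. Under ETH, more is known.

**Theorem 1** (Bafna, Karthik and Minzer [14]). *Assume ETH. There are constants $a,C_0$ such that, for no computable $f$, can the gap problem with $\kappa$ variables and at most $a\kappa$ constraints be solved, for all large $\kappa$, in time $f(\kappa)\,N^{\kappa/\log^{C_0}\kappa}$.*

This sharpens the exponent $\kappa^{1-o(1)}$ obtained by Guruswami et al. [15].

## 4 Few checks lead to an approximation scheme

**Theorem 2** (Upper Bound). *Given a $(k,q)$-instance with any number of agents, and $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-optimal joint policy in time*

$$2^{(W/\varepsilon)\log^{O(1)}W}\cdot n^{O(k^6W)} .$$

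Since $k\le\log_2W$, the exponent of $n$ is $W\log^{O(1)}W$.

Agents that occur in no dependency are ordinary MDPs and can be solved separately. We therefore assume $2\le m\le 2k$. We also assume that $1/\varepsilon$ is an integer, which costs at most a factor of two.

### 4.1 Policies are mixtures of small scripts

Once its private randomness is fixed, an agent's effect on the others is described by a small decision tree.

**Definition 4** (Script). A *script* for $\alpha_i$ is a finite rooted tree with three kinds of node.

- A *check node* has a label $(d,t)$, where $\alpha_i$ is the dependent agent of $d$. Its two children correspond to the answers 0 and 1.
- An *event node* has a label $(d,t)$, where $\alpha_i$ enables $d$. It has one child.
- A *leaf* carries a reward in $[0,1]$.

Along every path, the times lie in $\{0,\dots,T-1\}$ and do not decrease. A path has at most $q_i$ check nodes, no check of $d$ after an answer 1 for $d$, and at most one event node for each $d$. The *record* of a path is its list of check entries $(d,t,b)$ and event entries $(d,t)$.

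Let $\alpha_i$ be the dependent agent of $k_i$ dependencies, and put $\Phi_i=\Phi(q_i,k_i)$. Padding the answers along a path with zeros maps the leaves injectively to strings of length $q_i$ with at most $k_i$ ones. So a script has at most $\Phi_i$ leaves and at most $L_i=(k+2)\Phi_i$ nodes. Concatenating strings shows that $\Phi_i\Phi_j\le\Phi$ for $i\ne j$. With $L_{-i}=\sum_{j\ne i}L_j$, this gives

$$L_iL_{-i}\le m(k+2)^2\,\Phi. \tag{1}$$

A tuple of records, one per agent, is *consistent* if the following holds for each check entry $(d,t,b)$: we have $b=1$ exactly when the enabling agent's record has an event entry $(d,t')$ with $t'<t$.

**Lemma 1.** *Every tuple of scripts has exactly one tuple of root-to-leaf paths whose records are consistent.*

*Proof.* For $t=0,1,\dots$, let each script execute its next nodes that have time $t$. The answers needed at time $t$ depend only on events with earlier times, which are already determined. This produces a consistent tuple. By induction on $t$, every consistent tuple agrees with it. □

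Call this tuple the *outcome*. The value of the scripts is the sum of the rewards at the outcome's leaves, and lies in $[0,m]$. A *strategy* is a finitely supported distribution over scripts. We extend $V$ to strategies by drawing the scripts independently.

Every policy defines a strategy. For each $(t,s,a,b)$, draw a successor state in advance, independently. The agent's run is then determined by the answers to its checks. List its checks and the first occurrence of each of its events, placing a check before any events of the same step. Label each leaf with the total reward of the run. This is a script, and the actual joint run is the outcome of the agents' scripts. Hence the two meanings of $V$ agree.

### 4.2 Every strategy has a short sketch

Two strategies $\mu,\nu$ for $\alpha_i$ are *$\eta$-close* if $|V(\mu,\sigma)-V(\nu,\sigma)|\le\eta$ for every tuple $\sigma$ of scripts for the other agents. By linearity, the same bound then holds against all their strategies.

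**Lemma 2.** *Let $1/\eta$ be a positive integer. For each agent we can list a family of at most*

$$2^{\Phi\eta^{-2}\log^{O(1)}(\Phi/\eta)}\cdot (T+1)^{O(m^2k^2\Phi/\eta)}$$

*strategies, called sketches, such that every strategy is $\eta$-close to a sketch. Each sketch is uniform over a list of $(\Phi/\eta)^{O(1)}$ scripts whose rewards are multiples of $\eta/(8m)$.*

*Proof.* Fix a strategy $\mu$ for $\alpha_i$. We modify it in three steps.

*Rounding the times.* Give each time $t$ a weight equal to the expected number of nodes with time $t$ in a script drawn from $\mu$. The total weight is at most $L_i$. Put $\delta=\eta/(4mL_{-i})$.

Scan the times in order, extending an interval for as long as its weight is at most $\delta$. Make the first time that does not fit a singleton interval, and start again. Each completed round uses weight more than $\delta$. So there are at most

$$g=1+2L_i/\delta=1+8mL_iL_{-i}/\eta$$

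intervals, and each is a singleton or has weight at most $\delta$. Let $G$ be the set of left endpoints. Move every time label to the left endpoint of its interval. Times still do not decrease along paths, so the result is a script.

Fix $\sigma$. Its time labels meet at most $L_{-i}$ non-singleton intervals. The probability that a script drawn from $\mu$ has a node in one of these is at most $L_{-i}\delta=\eta/(4m)$. If it has none, rounding preserves every comparison between its times and those of $\sigma$. The old outcome is then still consistent, and by Lemma 1 it is still the outcome. So the value changes by at most $\eta/4$.

*Rounding the rewards.* Round each leaf reward down to a multiple of $\eta/(8m)$. This changes the value by less than $\eta/4$. Call the resulting strategy $\mu'$.

*Sampling.* First consider tuples $\sigma$ whose rewards are also multiples of $\eta/(8m)$. The *type* of $\sigma$ consists of:

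- its trees, dependency labels and rewards;
- the relative order of its time labels;
- the position of each time label relative to the elements of $G$.

Consistency involves times only through comparisons. So, for a script $\tau$ with times in $G$, the value $V(\tau,\sigma)$ depends only on $\tau$ and the type of $\sigma$. Describing a type node by node shows that there are at most $K^{L_{-i}}$ types, where $K=(\Phi/\eta)^{O(1)}$.

Draw $H=O(m^2\eta^{-2}L_{-i}\log K)$ scripts from $\mu'$. By Hoeffding's inequality and a union bound, some such sample has average value within $\eta/4$ of $V(\mu',\sigma)$ for every type. Let $\nu$ be uniform on this sample.

For an arbitrary $\sigma$, rounding its rewards changes each of $V(\mu',\sigma)$ and $V(\nu,\sigma)$ by at most $\eta/8$. Adding all the errors, $\nu$ is $\eta$-close to $\mu$.

To list the sketches, choose $G$ in at most $(T+1)^g$ ways, and then choose $H$ scripts with times in $G$ and rounded rewards. Enlarging $K$ if necessary, the second choice can be made in at most $K^{HL_i}$ ways. Now apply (1) and $m\le2k\le2\log_2\Phi$. □

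### 4.3 Best responses can be computed

A sketch need not correspond to any policy. The next lemma lets us replace it by one.

**Lemma 3.** *Suppose each agent other than $\alpha_i$ uses either a sketch or a policy given as a table indexed by time, state and record. A best-response policy for $\alpha_i$, in the same tabular form, and its value can be computed in time $n^{O(q)}$ times a polynomial in the size of the sketches.*

*Proof.* A tuple of records has at most $q+k\le2q$ entries, so there are $n^{O(q)}$ tuples.

For a strategy of $\alpha_j$, let $p_j(h)$ be the probability that its script has a root-to-leaf path with record $h$. There is at most one such path. Let $r_j(h)$ be the expectation of the reward at its leaf, counted as zero if the path is absent. These numbers are read directly from a sketch. For a tabular policy they are computed by a forward pass over times, states and records.

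Lemma 1 and independence give

$$V=\sum_{(h_1,\dots,h_m)\text{ consistent}}\ \sum_j r_j(h_j)\prod_{l\ne j}p_l(h_l)
=\sum_h\big(\rho(h)\,p_i(h)+\beta(h)\,r_i(h)\big). \tag{2}$$

Here $\rho$ and $\beta$ are obtained by collecting terms, and do not depend on the policy of $\alpha_i$.

The coefficient $\beta(h)$ has a direct meaning. Fix the event times of $\alpha_i$ to be those listed in $h$, and run the other scripts. Then $\beta(h)$ is the probability that their events give the answers listed in $h$. Appending an event entry to $h$ leaves $\beta$ unchanged, because that event is too late to affect these answers. Appending a check splits $\beta(h)$ between the two possible answers.

It follows that the continuations of a partial local run with record $h$, weighted by their transition probabilities and their final values of $\beta$, have total weight $\beta(h)$ under every policy. A reward collected at that point thus enters (2) with factor $\beta(h)$. So (2) is maximized by backward induction:

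$$U_T(s,h)=\rho(h),$$

$$U_t(s,h)=\max_a\Big\{\beta(h)R_i(s,a)+\sum_b\sum_{s'}P_i(s'\mid s,a,b)\,U_{t+1}(s',h')\Big\}.$$

Here $h'$ is the updated record. The answer $b$ ranges over $\{0,1\}$ at a check, and otherwise is known or is not needed. We evaluate only triples reached by local runs. All numbers involved have polynomially many bits. □

*Proof of Theorem 2.* Put $\eta=\varepsilon/(2m)$. For each tuple of sketches $(\nu_1,\dots,\nu_m)$, go through $i=1,\dots,m$ and replace $\nu_i$ by a best response $\pi_i$ to

$$(\pi_1,\dots,\pi_{i-1},\nu_{i+1},\dots,\nu_m).$$

Return the best of the joint policies obtained.

Let $\pi^*$ be optimal, and consider a tuple in which each $\nu_i$ is $\eta$-close to $\pi_i^*$. This tuple has value at least $V^*-m\eta$. At stage $i$, replacing $\nu_i$ by $\pi_i^*$ would lose at most $\eta$, and $\pi_i$ does at least as well. The final value is at least $V^*-2m\eta=V^*-\varepsilon$.

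By Lemma 2, the number of tuples is at most $2^{(W/\varepsilon)\log^{O(1)}W}(T+1)^{O(m^4k^2W)}$. The time bound follows from Lemma 3, $m\le2k$ and $q<W$. □

## 5 Limits on further improvement

We now show that both factors in $W=\Phi/\varepsilon$ are needed. The checks let one agent direct the other to any of about $\Phi$ groups of constraints. An accuracy of $\varepsilon$ then lets each group hold about $1/\varepsilon$ constraints.

### 5.1 Event times can encode constraints

**Lemma 4.** *For $1\le k\le q$ there is an integer $M$, with $\Phi/3\le M\le\Phi$, for which the following holds. Let $B\ge1$ be an integer and let $\Gamma$ be a 2-CSP with exactly $MB$ constraints. In time polynomial in $MBN$ we can construct a one-way $(k,q)$-instance with horizon at most $16qBN$, such that:*

1. *The policies of $\alpha_1$ correspond to the assignments $x$ of $\Gamma$.*
2. *A policy of $\alpha_2$ determines a distribution $\lambda_e$ on the allowed pairs of each constraint $e$. Every choice of one allowed pair per constraint arises in this way.*
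3. *With $e$ and $c\in\{0,1\}$ uniform, and $(y_0,y_1)$ drawn from $\lambda_e$,*

$$V=\frac12+\frac1{8B}\Pr\big[\,y_c=x(v(e,c))\,\big]. \tag{3}$$

*If $q=k$, then $M=2^{k-1}$ and each dependency is checked at most once. If $k=1$, then $M=\lceil q/2\rceil$.*

*Proof.* **Groups.** Read a binary string until it has length $q-1$ or contains $k-1$ ones, whichever comes first. Call the possible results *codewords*. For $k=1$, the only codeword is empty.

For a codeword $w$, let $J(w)=\lceil(q-|w|)/2\rceil$. A *group* is a pair $(w,j)$ with $1\le j\le J(w)$. Let $M$ be the number of groups.

Every string of length $q$ with at most $k$ ones begins with exactly one codeword, and $w$ begins exactly $q-|w|+1$ such strings. Indeed, if $w$ has $k-1$ ones, the remainder may have at most one more. Otherwise $|w|=q-1$ and both extensions are allowed. Since

$$(u+1)/3\le\lceil u/2\rceil\le u+1\qquad\text{for integers }u\ge1,$$

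we obtain $\Phi/3\le M\le\Phi$. Distribute the constraints so that each group has $B$ of them.

**The schedule.** A *slot* consists of two steps. Agent $\alpha_1$ may cause an event in the first, and $\alpha_2$ may make a check in the second. After three opening steps come $q-1$ *message slots*, then $q$ *windows*, and then one last step.

A window consists of three preparatory steps, $4B$ *blocks* of $N$ slots each, and a closing step. The blocks are indexed, in a fixed order, by

$$(\ell,c,o)\in\{1,\dots,B\}\times\{0,1\}\times\{+,-\}.$$

Within a block, the symbol $y\in\Sigma$ is assigned slot $y$ if $o=+$, and slot $N+1-y$ if $o=-$. The total length is $8qBN+6q+2\le16qBN$.

**The first agent.** In the opening steps, $\alpha_1$ moves to a random variable $v$, with probability proportional to the number of pairs $(e,c)$ having $v(e,c)=v$. It chooses a symbol $x(v)$, and this is its only decision. It then moves to a uniformly random such pair $(e,c)$, together with a uniformly random sign $o$. Thus $(e,c,o)$ is uniform, but the symbol depends only on $v$.

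Let $e$ be constraint number $\ell$ of group $(w,j)$. If the $u$-th one of $w$ is at position $t$, the agent causes event $u$ in message slot $t$. It causes event $k$ in window $j$, block $(\ell,c,o)$, at the slot of $x(v)$. It receives no reward.

**The second agent.** In each message slot, $\alpha_2$ checks dependency $u+1$, where $u$ is the number of ones it has read so far. The answer is the next bit of $w$. It stops reading when it has a codeword.

If $q=k$, the codewords are all strings of length $k-1$. In that case both agents use dependency $t$ for bit $t$ instead, so that no dependency is checked twice.

Then, in each window $j'=1,\dots,J(w)$, agent $\alpha_2$ proceeds as follows.

- It draws $\ell'$ uniformly and chooses an allowed pair $(y_0,y_1)$ for constraint $\ell'$ of group $(w,j')$. A disallowed choice is treated as a fixed allowed pair.
- It then draws $c'$ and $o'$ uniformly, and checks dependency $k$ in block $(\ell',c',o')$ at the slot of $y_{c'}$. If the answer is 1, it collects reward 1 and stops.
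- Otherwise, if $j'<J(w)$, it checks dependency $k$ again at the closing step. It continues to the next window if the answer is 0. In all remaining cases it stops without reward.

There are at most $|w|+2J(w)-1\le q$ checks. Each local state holds the clock and a constant number of the items just described, so the tables have polynomial size. Each event occurs at most once in any history, so the events are proper in the sense of [1].

**The value.** Condition on the group $(w,j)$ drawn by $\alpha_1$. Agent $\alpha_2$ reads $w$ correctly, and receives only answers 0 in the windows before $j$. It is rewarded exactly when its slot in window $j$ is no earlier than that of $\alpha_1$.

Its choice in window $j$ may depend on its own earlier random draws. These draws are independent of everything else, so averaging over them gives distributions $\lambda_e$ that do not depend on $x$. This proves claims 1 and 2.

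The blocks of the two agents are independent and uniform. With probability $\frac12(1-\frac1{4B})$, the block of $\alpha_1$ is strictly earlier. With probability $\frac1{4B}$, the blocks coincide.

When they coincide, the sign is still uniform and is independent of the two symbols. One sign rewards $x(v)\le y_c$, and the other rewards $x(v)\ge y_c$. The reward therefore has probability $1$ if the symbols agree, and $1/2$ if they differ. Adding these contributions and averaging over groups gives (3). □

If $x$ violates $e$, every allowed pair disagrees with $x$ in at least one position. Hence

$$V^*=\frac12+\frac1{8B}\ \text{ if }\Gamma\text{ is satisfiable},\qquad
V\le\frac12+\frac{1+\mathrm{val}(x)}{16B}\ \text{ always}. \tag{4}$$

An instance with $r\le MB$ constraints can be padded by repeating them cyclically. Each then appears at least $\lfloor MB/r\rfloor\ge MB/(2r)$ times. If every assignment violated at least half of the original constraints, every assignment violates at least a quarter of the padded ones. By (4), the two cases of the gap problem then have optimal values that differ by at least

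$$\frac1{64B}. \tag{5}$$

### 5.2 The exponent is optimal up to polylogarithmic factors

**Theorem 3** (Lower Bound). *Assume ETH. There is an absolute constant $C$ with the following property. Let $(k_j,q_j,\varepsilon_j)$ be a computable sequence with $1\le k_j\le q_j$ and $0<\varepsilon_j\le1/200$. Put $W_j=\Phi(q_j,k_j)/\varepsilon_j$, and suppose that $W_j$ is unbounded and $W_{j+1}/W_j$ is bounded.*

*Then, for no computable $f$, can an algorithm estimate $V^*$ within $\varepsilon_j$ on one-way $(k_j,q_j)$-instances, for all large $j$, in time*

$$f(j)\,n^{W_j/\log^C W_j}.$$

*The same holds for finding an $\varepsilon_j$-optimal joint policy. If $q_j=k_j$, the instances may be required to check each dependency at most once.*

*Proof.* Take a gap instance with $\kappa$ variables and at most $a\kappa$ constraints. Find the first $j$ with $W_j\ge1200a\kappa$. Because consecutive ratios are bounded, $W_j=\Theta(\kappa)$. Set $B=\lfloor1/(200\varepsilon_j)\rfloor$. Then $B\ge1/(400\varepsilon_j)$, so

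$$a\kappa\le W_j/1200\le MB\le W_j .$$

Pad the instance and apply Lemma 4. The gap (5) exceeds $2\varepsilon_j$, so an estimate within $\varepsilon_j$ decides the gap problem.

A policy also decides it. Read the assignment $x$ from the policy of $\alpha_1$. If the instance is satisfiable and the policy is $\varepsilon_j$-optimal, then (4) gives $\mathrm{val}(x)\ge1-16B\varepsilon_j>3/4$ on the padded instance. This is impossible in the other case.

The constructed instance has size $(W_jN)^{O(1)}$, with an absolute exponent. The supposed algorithm would thus solve the gap problem in time $f'(\kappa)N^{O(\kappa/\log^C\kappa)}$, for some computable $f'$. Taking $C=C_0+1$ contradicts Theorem 1. □

The theorem applies to the sequences $(1,1,1/(200j))$, $(k,k+j,\varepsilon)$ and $(j,j,\varepsilon)$, for fixed $k$ and fixed rational $\varepsilon\le1/200$. For the second, note that $\Phi(q+1,k)\le2\Phi(q,k)$. Together with Theorem 2, these give the table in the introduction.

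**Theorem 4.** *Estimating $V^*$ within $1/200$ is NP-hard for one-way instances with total reward in $[0,1]$, under either of the following restrictions:*

1. *There is one dependency, and the number of checks is unrestricted.*
2. *There are at most $\log_2|S|$ dependencies, each checked at most once, where $S=S_1\times S_2$.*

*Proof.* Take an instance of the NP-hard gap problem with $r$ constraints, and set $B=1$. For the first claim, use $k=1$ and $q=2r-1$, so that $M=r$. For the second, use $q=k=\lceil\log_2r\rceil+1$, so that $r\le M<2r$. Agent $\alpha_1$ then has at least $2M=2^k$ states. Both constructions take polynomial time, and by (5) both have gap at least $1/64$. □

#### 5.2.1 Discussion of the results

When $k=q=1$, the hard instances ask only for the greatest probability that one agent finishes a task before the other tries to use it. Even this problem has, under ETH, no approximation scheme running in time $f(1/\varepsilon)\,n^{O(1)}$.

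The same bound holds in the state-dependent-action model of Guo and Lesser [16], with a single affected action. Make that action available exactly when $\alpha_2$ is in a checking state and the state of $\alpha_1$ shows that the event has occurred, and let it lead to the reward.

It also holds for the rowboat example of [1]. Reverse the order of the slots and exchange the two steps within each slot. Then $\alpha_2$ succeeds exactly when it arrives before $\alpha_1$ takes the boat, and the value is unchanged.

### 5.3 Approximate coverage sets are large

The Coverage Set algorithm prepares a collection of policies for one agent that contains a best response to anything the other might do. We can bound the size of such a collection with no complexity assumption.

**Definition 5** (Approximate Coverage Set). In a one-way instance, a set of policies for $\alpha_2$ is an *$\varepsilon$-coverage set* if, for every joint distribution of the event times, some member earns within $\varepsilon$ of a best response. An event that never occurs has time $\infty$.

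**Theorem 5** (Coverage Sets). *Let $1\le k\le q$ and $0<\varepsilon\le1/16$.*

1. *Every one-way $(k,q)$-instance has an $\varepsilon$-coverage set of size at most $2^{(W/\varepsilon)\log^{O(1)}W}(T+1)^{O(k^2W)}$.*
2. *For every $T\ge(64W)^2$, there is a one-way $(k,q)$-instance of horizon $T$ and size $T^{O(1)}$ in which every $\varepsilon$-coverage set has at least $T^{W/288}$ members.*

*Proof.* A distribution of event times is a strategy for $\alpha_1$ whose scripts are paths with reward zero. Apply Lemma 2 with $\eta=1/\lceil2/\varepsilon\rceil$, and take one best response to each sketch. A best response to an $\eta$-close sketch loses at most $2\eta\le\varepsilon$. This proves the first claim.

For the second, set $B=\lfloor1/(16\varepsilon)\rfloor$, $N=\lfloor T/W\rfloor$ and $r=MB$. Then $r\ge W/96$ and $16qBN\le T$. Apply Lemma 4 to $r$ constraints on disjoint pairs of variables, with every pair of symbols allowed. Let the agents idle until the horizon $T$.

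Every assignment $x\in\Sigma^{2r}$ gives a distribution of event times whose best response earns $\frac12+\frac1{8B}$. Fix a policy for $\alpha_2$, and let $\lambda_v$ be the marginal distribution it determines for variable $v$. By (3), if this policy is within $\varepsilon$ of a best response to $x$, then the average of $\lambda_v(x(v))$ is at least $1-8B\varepsilon\ge1/2$. So at least a third of the variables satisfy $\lambda_v(x(v))\ge1/4$.

For each variable, at most four symbols have probability $1/4$ or more. The fraction of assignments served by our fixed policy is therefore at most

$$2^{2r}(4/N)^{2r/3}=(32/N)^{2r/3}.$$

Finally, $N/32\ge T/(64W)\ge\sqrt T$. A coverage set thus needs at least $T^{r/3}\ge T^{W/288}$ policies. □

#### 5.3.1 Discussion of the result

For fixed $k$ and sufficiently large $T$, the worst-case size of a smallest $\varepsilon$-coverage set is $T^{\Theta(q^k/\varepsilon)}$. When each of $k$ dependencies is checked once, and $\varepsilon=1/16$, as many as $T^{\Omega(2^k)}$ policies can be needed.

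This bears on the proof sketch of [1, Theorem 6], which appeals to a running time for the Coverage Set algorithm that is singly exponential in the number of dependencies. Theorem 5 rules out any bound of the form $2^{O(k)}n^{O(1)}$, even for approximate coverage. Theorem 4 rules it out for every deterministic algorithm, unless P = NP. These results concern deterministic running time, and do not settle the statement about membership in NP.

## 6 Conclusions

The number of dependencies does not by itself determine the cost of approximate event-driven planning. With bounded total rewards and no shared random state, that cost is governed by $\Phi/\varepsilon$, where $\Phi$ counts the possible patterns of answers to the checks. Bounding the checks gives a polynomial-time approximation scheme for any number of agents, with no limit on the horizon or the local state-spaces. Under ETH, two agents with one-way dependencies already force its exponent, up to polylogarithmic factors.

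Two questions remain. The polylogarithmic gap in Theorem 3 is inherited from Theorem 1, and would narrow with any improvement there. Also, our algorithm uses the independence of the agents' scripts, so it does not cover a random shared component $S_0$. It would be useful to know which shared dynamics preserve the scheme.
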